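\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of the Verification Theorem for Portfolio-Consumption Optimization under Exponential O-U Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Zhong and Song for investment and consumption with $n$ exponential Ornstein-Uhlenbeck stocks, power utility with exponent in $(0,1)$, and state-dependent discounting. We assume that the Riccati equation defining the candidate solution can be solved on the whole horizon, as the statement of that theorem presupposes, and we use none of its eight eigenvalue conditions. We show that the candidate is the value function, and that the feedback policy is the only policy with nonnegative wealth that attains it. The proof consists of one completed square and one stopping argument. The original theorem also asserts that the feedback policy is square integrable, under a condition on the initial wealth which this policy meets only when that wealth is zero. For positive wealth we show by an example that the eigenvalue conditions do not imply square integrability, and we prove it under one explicit inequality involving the horizon.
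\end{abstract}

\section{Introduction}

Since the work of Merton \cite{Merton}, portfolio-consumption problems have usually been solved in two stages. One first finds a solution of the Hamilton-Jacobi-Bellman (HJB) equation, and then verifies that it is the value function. When the risk premium is a mean-reverting Gaussian process, the first stage reduces to ordinary differential equations (ODEs) of Riccati type \cite{KO,Wachter,Liu}. The second stage is more delicate, because the optimal proportions of wealth are unbounded.

For one stock with exponential Ornstein-Uhlenbeck (O-U) dynamics, Benth and Karlsen \cite{BK} carried out the verification by proving uniform integrability under restrictions on the parameters. Zhong and Song \cite[Theorem 5.5]{ZS} followed this route for $n$ stocks, with consumption and stochastic discounting. Their argument combines changes of measure with a series of exponential moment bounds for Gaussian quadratic forms, and it requires eight eigenvalue conditions. Verification theorems for related Gaussian models are due to Honda and Kamimura \cite{HK05,HK11} and to Kabanov and Kozhevnikov \cite{KK}. Recently Kozhevnikov \cite{Koz} treated one O-U spread and negative power utility on every finite horizon, by a budget inequality and concavity.

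A standard way to avoid parameter restrictions is to show that a stochastic exponential whose integrand grows linearly is a true martingale. Results of this kind go back to Bene\v{s} \cite{Benes}; see \cite[Lemma 4.1.1]{Bens} and \cite{KL}. They rest on a second moment bound for the state, as in Khasminskii's test for non-explosion \cite{Khas}, and this bound is often obtained from Girsanov's theorem and Gronwall's lemma. For the problem of \cite{ZS} such a result would still leave a step to be done, since admissible portfolios there must be square integrable.

In this paper we borrow the quadratic weight from those arguments and apply it directly to the candidate value process. The investor follows the feedback policy until the log-prices leave the ball of radius $k$, and then holds the bond. This policy is admissible, and the weight shows that it falls short of the candidate value by $O(k^{-2})$. A single stopping time thus replaces both the martingale criterion and the approximation by admissible policies. The proof uses It\^o's formula and Fatou's lemma, with no change of measure and no exponential moment. Apart from the model assumptions, it needs only that the Riccati solution exists on $[0,T]$. The result is Theorem \ref{main}, and \cite[Theorem 5.5]{ZS} follows as Corollary \ref{zs}.

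One part of the original statement needs care. Its condition on the initial wealth $x$, imposed on the feedback policy, forces $x=0$. For $x>0$ the feedback policy always attains the value, but it need not satisfy the moment requirements in the definition of admissibility, even when all eight eigenvalue conditions hold (Proposition \ref{counter}). So that stronger reading of the theorem is false. Proposition \ref{adm} gives a corrected version, with a condition that involves $T$.

Section \ref{s2} sets up the problem, and Section \ref{s3} constructs the candidate solution. The verification theorem is proved in Section \ref{s4}. Section \ref{s5} treats the square integrability of the feedback policy, and Section \ref{s6} concludes.

\section{Problem formulation}\label{s2}

In this section we recall the control problem of \cite{ZS}. Throughout, $\|\cdot\|$ is the Euclidean norm and $c$ denotes a finite constant that may change from line to line.

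\subsection{State Equations}

\begin{assumption}\label{a1}
The horizon $T>0$ is finite, and $B$ is an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The parameters are $\gamma\in(0,1)$, $r>0$, a matrix $A=\operatorname{diag}(\alpha)$ with $\alpha_i>0$, an invertible matrix $\sigma$, a symmetric matrix $\varrho$, vectors $\mu,w,\rho\in\R^n$, and $\rho_0\in\R$.
\end{assumption}

With $\mathbf 1$ the vector of ones, put
\begin{gather*}
\delta=\frac1{1-\gamma},\qquad Q=\sigma\sigma^\top,\qquad \Gamma=AQ^{-1}A,\qquad b=A\mu-r\mathbf 1,\\
\theta(S)=\sigma^{-1}(b-AS),\qquad \beta(S)=-\delta(\rho_0+S^\top\rho+S^\top\varrho S).
\end{gather*}
Let $\pi(t)\in\R^n$ be the amounts held in the stocks and $C(t)\ge0$ the consumption rate. The log-prices $S$, the discount factor $\psi$ and the wealth $X$ satisfy
\begin{align}
\dd S&=A(w-S)\,\dd t+\sigma\,\dd B,\qquad \dd\psi=\beta(S)\psi\,\dd t,\label{S}\\
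\dd X&=\bigl(rX+\pi^\top\sigma\theta(S)-C\bigr)\dd t+\pi^\top\sigma\,\dd B,\label{X}
\end{align}
with deterministic initial values $S_0\in\R^n$, $\psi_0>0$ and $x\ge0$. In \cite{ZS} the entries of $\mu$ and $\sigma$ are positive and $w$ is a specific function of the other parameters. We do not need these restrictions.

\subsection{Objective and Admissible Policies}

The utility is $U(t,y)=\gamma^{-1}\psi(t)^{1-\gamma}y^\gamma$, and the objective is
\[
J(\pi,C)=\E\left[\int_0^TU(t,C(t))\,\dd t+U(T,X(T))\right].
\]

\begin{definition}\label{def}
A progressively measurable pair $(\pi,C)$ with $C\ge0$ is feasible for $x$ if $\int_0^T(\|\pi\|^2+C)\,\dd t<\infty$ and $X\ge0$ on $[0,T]$, almost surely. It is admissible, written $(\pi,C)\in\mathcal A_x$, if in addition
\[
\text{(a)}\ \ \E\int_0^TC\,\dd t<\infty,\qquad
\text{(b)}\ \ \E\int_0^T\|\pi\|^2\,\dd t<\infty,\qquad
\text{(c)}\ \ J(\pi,C)<\infty .
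\]
\end{definition}

This is the admissible class of \cite[Definition 2.5]{ZS}. The value function $V(t,x,S,\psi)$ is the supremum of the objective over admissible pairs, for the problem started at time $t$ in the state $(x,S,\psi)$.

\begin{remark}\label{ba}
For a feasible pair, (b) implies (a). Indeed, \eqref{X} and $X(T)\ge0$ give
\[
\int_0^Te^{-rt}C\,\dd t\le x+\int_0^Te^{-rt}\pi^\top\sigma\,\bigl(\theta(S)\,\dd t+\dd B\bigr).
\]
The right-hand side is integrable by (b), since $S$ has bounded second moments.
\end{remark}

\section{ODE System and Candidate Solution}\label{s3}

In this section we define the candidate of \cite{ZS} and check the two properties of it that we use.

\subsection{ODE System}

Put $m=Aw+\gamma\delta b$. The system (3.16) of \cite{ZS}, for a symmetric matrix $g$, a vector $f$ and a scalar $f_0$, all vanishing at $T$, is
\begin{subequations}\label{ode}
\begin{align}
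g'&=\delta(Ag+gA)-2gQg-\tfrac12\gamma\delta^2\Gamma+\delta\varrho,\label{ric}\\
f'&=\delta Af-2gQf-2gm+\gamma\delta^2AQ^{-1}b+\delta\rho,\\
f_0'&=-m^\top f-\tfrac12f^\top Qf-\tr(Qg)-\tfrac12\gamma\delta^2b^\top Q^{-1}b-\delta(\gamma r-\rho_0).
\end{align}
\end{subequations}

\begin{assumption}\label{a2}
The solution $g$ of \eqref{ric} exists on $[0,T]$.
\end{assumption}

Then $f$ and $f_0$ exist on $[0,T]$ too, since they solve linear equations. Assumption \ref{a2} is implicit in \cite[Theorem 5.5]{ZS}, whose hypotheses and conclusion both involve $g(t)$ for every $t\in[0,T]$. We state it because $g$ can blow up, for instance when $n=1$ and $-\varrho$ is large. Define
\begin{gather}
\varphi_1(t,S)=\exp\{S^\top g(t)S+S^\top f(t)+f_0(t)\},\qquad
\varphi(t,S)=\varphi_1(t,S)+\int_t^T\varphi_1(u,S)\,\dd u,\notag\\
v(t,x,S,\psi)=\gamma^{-1}x^\gamma\bigl(\psi\varphi(t,S)\bigr)^{1-\gamma},\qquad
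\eta(t,S)=\frac{\sigma^\top D_S\varphi(t,S)}{\varphi(t,S)}.\label{v}
\end{gather}
Let $H=\gamma\delta r+\beta+\frac12\gamma\delta^2\|\theta\|^2$ and
\[
\mathcal K\phi=\bigl[A(w-S)+\gamma\delta\sigma\theta\bigr]^\top D_S\phi+\tfrac12\tr(QD^2_{SS}\phi)+H\phi .
\]

\begin{lemma}\label{lphi}
Under Assumptions \ref{a1} and \ref{a2}, $\partial_t\varphi+\mathcal K\varphi=-1$ and $\varphi(T,\cdot)=1$. Moreover,
\begin{equation}\label{eta}
\|\eta(t,S)\|\le\max_{t\le u\le T}\bigl\|\sigma^\top\bigl(2g(u)S+f(u)\bigr)\bigr\|\le c(1+\|S\|).
\end{equation}
\end{lemma}

\begin{proof}
The first-order coefficient of $\mathcal K$ equals $m-\delta AS$. With $y=2gS+f$ we therefore have
\[
\frac{\partial_t\varphi_1+\mathcal K\varphi_1}{\varphi_1}
=S^\top g'S+S^\top f'+f_0'+(m-\delta AS)^\top y+\tfrac12y^\top Qy+\tr(Qg)+H .
\]
The three equations \eqref{ode} say that the quadratic, linear and constant parts of this polynomial vanish. Hence
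\[
\partial_t\varphi+\mathcal K\varphi=-\varphi_1(t,S)-\int_t^T\partial_u\varphi_1(u,S)\,\dd u=-\varphi_1(T,S)=-1 .
\]
Finally, $D_S\varphi/\varphi$ is a weighted average of the vectors $2g(u)S+f(u)$, $t\le u\le T$, which gives \eqref{eta}.
\end{proof}

\subsection{Feedback Policy}

Put $\xi=\delta\theta+\eta$. From now on $\theta,\eta,\xi,\varphi$ are evaluated along $(t,S(t))$. The feedback policy (3.7)--(3.8) of \cite{ZS} is
\begin{equation}\label{fb}
\sigma^\top\pi^*=X^*\xi,\qquad C^*=X^*/\varphi .
\end{equation}
Under \eqref{fb}, equation \eqref{X} is linear with pathwise continuous coefficients. Its unique solution is
\begin{equation}\label{Xs}
X^*(t)=x\exp\left\{\int_0^t\xi^\top\dd B+\int_0^t\Bigl(r+\xi^\top\theta-\tfrac12\|\xi\|^2-\frac1\varphi\Bigr)\dd s\right\}.
\end{equation}
In particular, $(\pi^*,C^*)$ is feasible.

\section{Verification theorem}\label{s4}

In this section we prove the main result. We use the following consequence of Fatou's lemma. If a continuous process $N\ge0$ with constant initial value is a local martingale minus a nondecreasing adapted process, then $\E N(\tau)\le N(0)$ for every stopping time $\tau\le T$.

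We begin by writing the HJB inequality as an identity.

\begin{lemma}\label{square}
Under Assumptions \ref{a1} and \ref{a2}, let $(\pi,C)$ be feasible with $X>0$ on $[0,T]$. Put $p=\sigma^\top\pi/X$, $q=\varphi C/X$ and $M(t)=v(t,X(t),S(t),\psi(t))$. Then
\begin{equation}\label{key}
\dd M+U(t,C)\,\dd t+M\Delta\,\dd t=M\bigl[\gamma p+(1-\gamma)\eta\bigr]^\top\dd B,
\end{equation}
where
\[
\Delta=\frac{\gamma(1-\gamma)}2\|p-\xi\|^2+\frac{1-\gamma+\gamma q-q^\gamma}{\varphi}\ge0 .
\]
Moreover, $\Delta=0$ if and only if $p=\xi$ and $q=1$.
\end{lemma}

\begin{proof}
Let $R=\psi\varphi$, so that $M=\gamma^{-1}X^\gamma R^{1-\gamma}$. By \eqref{S}, \eqref{X} and Lemma \ref{lphi},
\begin{align*}
\frac{\dd X}X&=\Bigl(r+p^\top\theta-\frac q\varphi\Bigr)\dd t+p^\top\dd B,\\
\frac{\dd R}R&=-\Bigl[\gamma\delta\Bigl(r+\eta^\top\theta+\frac\delta2\|\theta\|^2\Bigr)+\frac1\varphi\Bigr]\dd t+\eta^\top\dd B .
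\end{align*}
It\^o's formula gives
\[
\frac{\dd M}M=\gamma\frac{\dd X}X+(1-\gamma)\frac{\dd R}R-\frac{\gamma(1-\gamma)}2\|p-\eta\|^2\dd t .
\]
Since $(1-\gamma)\delta=1$, the drift on the right equals
\[
-\frac{\gamma(1-\gamma)}2\|p-\eta-\delta\theta\|^2-\frac{1-\gamma+\gamma q}\varphi .
\]
Adding $U(t,C)=Mq^\gamma/\varphi$ gives \eqref{key}. The claims about $\Delta$ follow from $q^\gamma\le1-\gamma+\gamma q$, with equality only at $q=1$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. For every initial time $t\in[0,T]$ and every initial state $x\ge0$, $S\in\R^n$, $\psi>0$:
\begin{enumerate}
\item[(i)] $V(t,x,S,\psi)=v(t,x,S,\psi)$, and no feasible pair has larger expected utility.
\item[(ii)] The feedback pair \eqref{fb} attains this value. Up to $\dd t\otimes\dd\mathbb P$-null sets, it is the only feasible pair that does.
\end{enumerate}
Thus every optimal policy in $\mathcal A_x$ is given by \eqref{fb}, and \eqref{fb} is an optimal policy in $\mathcal A_x$ as soon as it satisfies (b).
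\end{theorem}

\begin{proof}
The case $t=T$ is trivial. The state equations and \eqref{ode} are autonomous, so we may take $t=0$. Write $v_0=v(0,x,S_0,\psi_0)$.

\emph{Upper bound.} Let $(\pi,C)$ be feasible with $X>0$. By \eqref{key}, the process $M+\int_0^\cdot(U+M\Delta)\,\dd t$ is a nonnegative local martingale. Since $M(T)=U(T,X(T))$,
\begin{equation}\label{up}
J(\pi,C)+\E\int_0^TM\Delta\,\dd t\le v_0 .
\end{equation}
For a general feasible pair we add a little wealth, a familiar device \cite{DN,HHJ}. Started from $x+\varepsilon$, the same pair has wealth $X+\varepsilon e^{rt}>0$, so $J(\pi,C)\le v(0,x+\varepsilon,S_0,\psi_0)$. Letting $\varepsilon\downarrow0$ gives $J(\pi,C)\le v_0$. In particular, (c) holds for every feasible pair, and by Remark \ref{ba} admissibility reduces to (b).

\emph{Lower bound.} If $x=0$, the feedback pair is zero, is admissible, and attains $v_0=0$. Let $x>0$. Along the feedback pair, \eqref{key} reads
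\begin{equation}\label{Ms}
\dd M=-U(t,C^*)\,\dd t+M\zeta^\top\dd B,\qquad\zeta=\gamma\xi+(1-\gamma)\eta,
\end{equation}
and $\|\zeta\|\le c(1+\|S\|)$ by \eqref{eta}. By the product rule, the drift of $(1+\|S\|^2)M$ is at most
\[
\bigl[2S^\top A(w-S)+\tr Q+2S^\top\sigma\zeta\bigr]M\le K(1+\|S\|^2)M
\]
for a constant $K\ge0$. So $N=e^{-Kt}(1+\|S\|^2)M$ is nonnegative and has nonpositive drift. For $k>\|S_0\|$ let $\tau_k=T\wedge\inf\{t:\|S(t)\|\ge k\}$. From $\E N(\tau_k)\le N(0)$ we get
\begin{equation}\label{tail}
\E\bigl[M(\tau_k);\,\tau_k<T\bigr]\le\frac{e^{KT}(1+\|S_0\|^2)\,v_0}{1+k^2}=:\varepsilon_k .
\end{equation}

Let $(\pi^k,C^k)$ equal $(\pi^*,C^*)$ up to $\tau_k$ and zero afterwards. This pair is feasible. On $[0,\tau_k]$ the processes $\theta,\xi,\zeta,\psi,\varphi,1/\varphi$ are bounded. Hence $X^*(\cdot\wedge\tau_k)$ solves a linear equation with bounded coefficients, and it has bounded second moments. It follows that $(\pi^k,C^k)\in\mathcal A_x$, and that the stochastic integral in \eqref{Ms}, stopped at $\tau_k$, has mean zero. Therefore
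\[
v_0=\E\left[\int_0^{\tau_k}U(t,C^*)\,\dd t+U(T,X^*(T))\,\mathbb I_{\{\tau_k=T\}}\right]+\E\bigl[M(\tau_k);\,\tau_k<T\bigr].
\]
Since $U\ge0$, the first expectation is at most $J(\pi^k,C^k)$, and also at most $J(\pi^*,C^*)$. By \eqref{tail}, both are at least $v_0-\varepsilon_k$. Letting $k\to\infty$ gives $V=v_0=J(\pi^*,C^*)$.

\emph{Uniqueness.} Let $x>0$, and let $(\pi,C)$ be feasible with $J(\pi,C)=v_0$. The average of $(\pi,C)$ and $(\pi^*,C^*)$ has positive wealth, and by concavity its expected utility is at least $v_0$. By \eqref{up}, $\Delta=0$ almost everywhere along this average. So the average obeys \eqref{fb}, its wealth is \eqref{Xs}, and $(\pi,C)=(\pi^*,C^*)$. If $x=0$, add a feasible pair to the feedback pair for wealth $1$. The sum is feasible for wealth $1$ and its utility is no smaller, so by the case just proved the added pair is zero.
\end{proof}

We now recover the original statement. Let
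\[
\Sigma(t)=\int_0^te^{-As}Qe^{-As}\,\dd s,\qquad \Pi(t)=4g(t)Qg(t)+\delta AQA,
\]
so that $\Sigma(t)$ is the covariance of $S(t)$. Conditions (5.2)--(5.9) of \cite{ZS} require, for $0\le t\le u\le T$,
\begin{align*}
&\text{(C1)}\ \ \lmax(g(t)\Sigma(t))<\tfrac\delta4, &&\text{(C5)}\ \ \lmax(\Gamma\Sigma(t))<\min\{\tfrac18,(\gamma\delta)^{-2}\},\\
&\text{(C2)}\ \ {-\lmin}(\varrho\Sigma(t))<\tfrac\delta8, &&\text{(C6)}\ \ \lmax(\Pi(t)\Sigma(t))<\tfrac1{256},\\
&\text{(C3)}\ \ \lmax(\Gamma\Sigma(t))<\tfrac1{8\gamma}, &&\text{(C7)}\ \ {-\lmin}(g(t)\Sigma(t))<\tfrac14,\\
&\text{(C4)}\ \ \lmax(\Pi(t)\Sigma(t))<\tfrac1{256\gamma^2}, &&\text{(C8)}\ \ \lmax\bigl((g(u)-g(t))\Sigma(t)\bigr)<\tfrac1{16}.
\end{align*}
Their condition (5.10) on the initial wealth is
\begin{equation}\label{wealth}
x=\max\left\{\tilde\E\int_0^Te^{-rt}C(t)\,\dd t,\ \tilde\E\bigl[e^{-rT}X(T)\bigr]\right\}.
\end{equation}
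Here $\tilde{\mathbb P}$ is the risk-neutral measure, an equivalent measure under which $B+\int_0^\cdot\theta\,\dd t$ is a Brownian motion.

\begin{corollary}[{\cite[Theorem 5.5]{ZS}}]\label{zs}
Under Assumptions \ref{a1} and \ref{a2}, if (C1)--(C4) hold, then $v=V$. If also (C5)--(C8) hold and the feedback pair satisfies \eqref{wealth}, then this pair is the optimal policy in $\mathcal A_x$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, only (b) remains to be checked. The process $e^{-rt}X^*+\int_0^te^{-rs}C^*\,\dd s$ is a nonnegative $\tilde{\mathbb P}$-local martingale, so the two expectations in \eqref{wealth} have sum at most $x$. If $x>0$ both are positive, and their maximum is less than $x$. Hence $x=0$ and $\pi^*=0$.
\end{proof}

The proof shows that \eqref{wealth} is degenerate for the feedback pair. If it is allowed to refer to another pair, it is no restriction at all, since $\pi=0$, $C=0$ satisfies it for every $x$. The question that remains is whether $\pi^*$ satisfies (b) when $x>0$.

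\section{Admissibility of the Feedback Policy}\label{s5}

In this section we give a sufficient condition for (b), and show that (C1)--(C8) are not sufficient. Neither result is needed for Theorem \ref{main}. Define $a_1,a_2,\kappa\ge0$ by
\[
a_1^2=\max_{t\le T}\lmax(\Gamma\Sigma(t)),\qquad
a_2^2=\max_{t\le T}\lmax\bigl(4g(t)Qg(t)\Sigma(t)\bigr),\qquad
\kappa=\delta a_1+a_2 .
\]
Let $\hat\Pi=4gQg+\delta^2\Gamma$. This is $\Pi$ with its second term replaced by the Gram matrix of the linear part of $\delta\theta$.

\subsection{A Sufficient Condition}

The estimate below is of the kind used in \cite{BK,ZS}. The factor $T$ comes from Jensen's inequality, and it is absent from the corresponding steps of \cite{ZS}.

\begin{proposition}\label{adm}
Under Assumptions \ref{a1} and \ref{a2}, suppose that
\begin{equation}\label{suff}
4T\kappa(3\kappa+2a_1)<1 .
\end{equation}
Then, for every $x\ge0$, the feedback pair is the optimal policy in $\mathcal A_x$. Inequality \eqref{suff} holds in each of the following cases:
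\begin{enumerate}
\item[(i)] (C5) and (C6) hold, and $T\le1/29$.
\item[(ii)] $T\lmax(\hat\Pi(t)\Sigma(t))<1/64$ for all $t\le T$. This includes the case where $T\le4$ and (C6) holds with $\hat\Pi$ in place of $\Pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t>0$ write $S(t)=\E S(t)+\Sigma(t)^{1/2}Z_t$, with $Z_t$ standard normal. The operator norm of $\sigma^{-1}A\Sigma(t)^{1/2}$ is at most $a_1$. For $u\ge t$ we have $\Sigma(t)\preceq\Sigma(u)$, so the operator norm of $2\sigma^\top g(u)\Sigma(t)^{1/2}$ is at most $a_2$. By \eqref{eta}, uniformly in $t$,
\[
\|\theta\|\le a_1\|Z_t\|+c,\qquad\|\xi\|\le\kappa\|Z_t\|+c .
\]
By \eqref{suff}, there is $\nu>2$ with $T\nu\kappa\bigl((2\nu-1)\kappa+2a_1\bigr)<\frac12$. Put $Y=\nu(2\nu-1)\|\xi\|^2+2\nu\|\xi\|\|\theta\|$. Then $TY(t)\le c_0\|Z_t\|^2+c$ with $c_0<\frac12$, so $\sup_t\E e^{TY(t)}<\infty$.

Let $L$ be the stochastic exponential of $2\nu\int\xi^\top\dd B$, so that $\E L(t)\le1$. Formula \eqref{Xs} gives $X^*(t)^\nu\le cL(t)^{1/2}\exp\{\frac12\int_0^TY\,\dd s\}$. By the Cauchy-Schwarz and Jensen inequalities,
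\[
\bigl(\E X^*(t)^\nu\bigr)^2\le c\,\E\exp\Bigl\{\int_0^TY\,\dd s\Bigr\}\le\frac cT\int_0^T\E e^{TY(s)}\,\dd s<\infty .
\]
Now $\|\pi^*\|\le cX^*(1+\|S\|)$, and $S$ has bounded moments of every order. H\"older's inequality gives (b), and Theorem \ref{main} applies.

In case (i), $a_1<0.354$, $\gamma\delta a_1<1$ and $a_2<1/16$. Hence $\kappa=a_1+\gamma\delta a_1+a_2<1.417$, and $4\kappa(3\kappa+2a_1)<29$. In case (ii), each of $a_1$, $\delta a_1$ and $a_2$ is less than $(64T)^{-1/2}$, which gives \eqref{suff}.
\end{proof}

\subsection{A Counterexample}

Optimal wealth with infinite mean occurs in the negative power model of \cite[Theorem 5.5]{Koz}. We show that optimal consumption can have infinite mean here, even under all the eigenvalue conditions.

\begin{proposition}\label{counter}
Let $n=2$, $\gamma=1/2$ and $T=2000$. There are parameters satisfying Assumptions \ref{a1} and \ref{a2}, with positive entries in $\mu$ and $\sigma$, for which (C1)--(C8) hold and yet
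\[
\E\int_0^TC^*\,\dd t=\infty\qquad\text{for every }x>0 .
\]
Thus the feedback pair is not admissible, and $\mathcal A_x$ contains no optimal policy. The conditions also hold with $\hat\Pi$ in place of $\Pi$, and $w$ may be chosen arbitrarily.
\end{proposition}

\begin{proof}
Take any $r,\mu_1,\mu_2>0$ and, for small $\varepsilon>0$,
\[
\sigma=\begin{pmatrix}1&1\\1&1+\varepsilon\end{pmatrix},\qquad A=\frac\varepsilon{2T}\begin{pmatrix}1&0\\0&2\end{pmatrix}.
\]
Choose $\rho_0,\rho,\varrho$ so that $\beta=-r-\|\theta\|^2$. Then $\varrho=\Gamma/2\succeq0$ and $H=0$. Hence $g,f,f_0$ vanish, $\varphi=1+T-t$ and $\xi=2\theta$. By \eqref{fb} and \eqref{Xs},
\[
C^*(t)=\frac{xe^{rt}}{1+T}\,e^{F(t)},\qquad F(t)=2\int_0^t\theta^\top\dd B .
\]
Let $u_1=(1,1)^\top/\sqrt2$ and $u_2=(-1,1)^\top/\sqrt2$. As $\varepsilon\to0$,
\[
G:=\sigma^{-1}A\sigma=\frac1{2T}\left[\varepsilon I+\begin{pmatrix}-1\\1\end{pmatrix}\begin{pmatrix}1&1+\varepsilon\end{pmatrix}\right]\longrightarrow G_0=\frac1Tu_2u_1^\top,\qquad G_0^2=0 .
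\]

We first check the conditions. Since $g=0$ and $\varrho\succeq0$, conditions (C1), (C2), (C7) and (C8) hold. Next,
\[
a_1^2=\lmax\left(\int_0^TGe^{-Gs}\bigl(Ge^{-Gs}\bigr)^\top\dd s\right)\longrightarrow\frac1T .
\]
Also $\Pi=2AQA\to0$ while $\Sigma$ stays bounded, and $\hat\Pi=4\Gamma$. As $4/T<1/256$, conditions (C3)--(C6) hold for small $\varepsilon$, with either $\Pi$ or $\hat\Pi$.

We now bound $\E e^{F(t)}$ from below by shifting the Brownian motion. Put
\[
h(s)=u_1-\frac{2s}Tu_2,\qquad j(s)=-\int_0^sGe^{-G(s-u)}h(u)\,\dd u,\qquad
\Lambda(t)=\int_0^t\Bigl(2h^\top j-\tfrac12\|h\|^2\Bigr)\dd s .
\]
As $\varepsilon\to0$, $j(s)\to-(s/T)u_2$ uniformly, so
\[
\Lambda(T)\longrightarrow\int_0^T\Bigl(\frac{2s^2}{T^2}-\frac12\Bigr)\dd s=\frac T6 .
\]
Fix $\varepsilon$ so small that the conditions hold and $\Lambda(T)>0$. Then $\Lambda(t)>0$ for all $t$ in an interval ending at $T$. For such $t$ and for $z>0$, let $\mathbb P^z$ have density
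\[
D=\exp\Bigl\{z\int_0^th^\top\dd B-\frac{z^2}2\int_0^t\|h\|^2\dd s\Bigr\}.
\]
Under $\mathbb P^z$, the process $B$ acquires the drift $zh$ on $[0,t]$. By \eqref{S}, $\theta$ is still Gaussian, with mean $\E\theta+zj$. Jensen's inequality gives
\[
\log\E e^{F(t)}=\log\E^ze^{F(t)-\log D}\ge\E^z\bigl[F(t)-\log D\bigr]=z^2\Lambda(t)+2z\int_0^th^\top\E\theta\,\dd s .
\]
Letting $z\to\infty$, we obtain $\E C^*(t)=\infty$ on this interval. So (a) fails, and by Remark \ref{ba} so does (b). By Theorem \ref{main}, no other pair attains $V$.
\end{proof}

\section{Conclusions}\label{s6}

Whenever the Riccati solution exists on $[0,T]$, the candidate of \cite{ZS} is the value function, and the feedback policy is the unique maximizer among policies with nonnegative wealth. The proof needs only the identity \eqref{key} and the exit estimate \eqref{tail}. Restrictions on the parameters matter only if the maximizer itself is required to be square integrable. For that purpose \eqref{suff} is sufficient, while the original eigenvalue conditions are not. We do not claim that \eqref{suff} is necessary.

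\end{document}
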